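# Replaying Noisy Samples in Over-the-Air Federated Learning: The Exact Sensing Floor and Its Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge devices that sense their own training data often store each noisy measurement and use it repeatedly. Karbalayghareh, Love, and Brinton recently bounded the non-convex stationarity error of over-the-air (OTA) federated learning (FL) in this setting. Their bound has a floor of 32 times the sensing-noise power in the gradient domain. For the same algorithm, we prove a bound that is at most half of theirs and whose floor counts only samples that have already been drawn. A matching construction shows that this floor is the exact dimension-free worst case, including its constant. With $\overline D$ new samples and $\tau B$ draws per device and round, it equals $c\,(\mathbb E\|v\|)^2(\tau B/(\tau B+\overline D))^2$, where $v$ is the sensing noise and $c$ the input sensitivity. We then give a modified scheme with error $O(T^{-2/3})+O(\kappa^2\sigma^4)$ after $T$ rounds, where $\sigma^2$ is the noise variance and $\kappa$ a second-order bias constant. Under the earlier work's unbiasedness assumption, $\kappa=0$ and no floor remains. For $\kappa>0$, no algorithm improves on the order $\kappa^2\sigma^4$ once the input dimension is logarithmic in the number of samples.

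## I. Introduction

Wireless edge learning increasingly runs on data that the devices measure themselves. Measurements cost energy and time, so a device keeps them and draws its mini-batches from a growing store. Sensing noise then behaves differently from channel noise. The channel is redrawn in every round, whereas the error in a stored sample is drawn once. After the sample has been used, the model depends on that error, and a later gradient on the same sample can be biased.

Karbalayghareh, Love, and Brinton [1] analyzed OTA-FL with such accumulating noisy datasets. Their main theorem treats the sensing, mini-batch, and channel errors as if each were entirely bias. This leaves open how much of the resulting floor is real, and whether another algorithm can avoid it. We answer both questions.

### A. Related Works

Liang *et al.* [3] analyzed accumulating datasets without sensing noise. Wen *et al.* [4] obtained an $O(T^{-1/2})$ rate under linearized sensing noise, using fresh samples in every round. The conference version [2] of [1] states a sensing term that decays with the dataset size. Its proof takes the sensing perturbation to be zero-mean given the current model, and Theorem 2 shows that this step fails for stored samples. On the communication side, Cao *et al.* [5] separated aggregation bias from variance. Recent work attains $O(T^{-1/2})$ for a fixed objective with unbiased stochastic gradients [6].

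Sample reuse has also been studied in learning theory. Hardt *et al.* [7] condition on the first time a sample is drawn, an idea we combine with the standard descent analysis for biased gradients [8]. Encoding data in the iterate and decoding it with a spherical code comes from lower bounds for non-smooth convex problems [9]–[11]. The closest of these, by Vansover-Hager *et al.* [11], gives order-wise excess-risk bounds for with-replacement SGD after order $n\log n$ steps on $n$ samples. Our construction uses smooth bounded losses and a growing dataset, and it identifies the exact constant.

Our modified scheme uses three known tools. These are Gaussian data fission or thinning [12], [13], the STORM estimator [14], and the transmission of gradient differences through an unbiased noisy map [15]. The new step is to use fission to remove the replay bias, while controlling the variance inflation as the dataset grows.

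### B. Contributions

- We sharpen the main theorem of [1] for the same algorithm, metric, and stepsize range, and we allow biased sensing perturbations (Theorem 1).
- We show that the new floor is exact for every bounded sensing schedule. It is attained in model dimension $d=O(T)$ and disappears when $d\ln T=o(T)$ (Theorem 2).
- We give a scheme with rate $O(T^{-2/3})$ at fixed sensing and transmit power. Its floor is $O(\kappa^2\sigma^4)$, and we prove that this order is minimax optimal (Theorems 3 and 4).

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Gradients of losses are taken with respect to the model $\theta\in\mathbb R^d$.

## II. System Model

We use the model of [1], with $N$ devices, rounds $t=0,1,\dots$, and an error-free downlink.

### A. Local Data Sensing

In round $t$, device $n$ adds $\overline D_{n,t}$ samples to its index set $\mathcal D_{n,t}$, which then has size $D_{n,t}\ge1$. Initial samples are counted in $\overline D_{n,0}$. Write $\mathcal D_t=\bigcup_n\mathcal D_{n,t}$, $D_t=|\mathcal D_t|$, $\overline D_t=\sum_n\overline D_{n,t}$, and $\alpha_{n,t}=D_{n,t}/D_t$.

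Sample $i$ arrives in round $t(i)$ and is stored as
$$x_i=s_i+v_i,\qquad v_i\sim\mathcal N(0,\sigma_i^2I_p),$$
with independent noises. The clean signals $s_i$, the schedule, and $\theta_0$ are arbitrary but deterministic. We write the loss as $f_i(\theta,x)$, where the subscript accounts for an uncorrupted label. The clean objectives and the performance metric are
$$F_{n,t}=\frac1{D_{n,t}}\sum_{i\in\mathcal D_{n,t}}f_i(\cdot,s_i),\qquad F_t=\sum_n\alpha_{n,t}F_{n,t},\qquad \mathcal R_T=\frac1T\sum_{t<T}\mathbb E\|\nabla F_t(\theta_t)\|^2 .$$

A schedule is *bounded* if $1\le\overline D_{n,t}\le D^{\max}$ and $0<\sigma_{\min}\le\sigma_i\le\sigma$. All of these conditions except $\sigma_i\le\sigma$ reflect constraints imposed in [1].

### B. Local Computation

Starting from $\theta^{(1)}_{n,t}=\theta_t$, device $n$ takes the steps
$$\theta^{(k+1)}_{n,t}=\theta^{(k)}_{n,t}-\eta g^{(k)}_{n,t},\qquad k=1,\dots,\tau .$$
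Here $g^{(k)}_{n,t}$ averages $\nabla f_i(\theta^{(k)}_{n,t},x_i)$ over $B$ independent uniform draws from $\mathcal D_{n,t}$. The device's payload is $q_{n,t}=\theta^{(\tau+1)}_{n,t}-\theta_t$. We put $\gamma=\eta\tau$.

### C. Uplink OTA Aggregation

The server receives $\sum_n\alpha_{n,t}q_{n,t}+\epsilon_t$ and sets
$$\theta_{t+1}=\theta_t+\sum_n\alpha_{n,t}q_{n,t}+\epsilon_t. \tag{1}$$
The error $\epsilon_t$ is a function of the payloads and of channel variables that are independent of the sensing noises and the draws. Let $\mathcal E^u_t=\mathbb E\|\epsilon_t\|^2$. Let $\bar\epsilon_t$ be the conditional mean of $\epsilon_t$ given everything that precedes the transmission.

Theorem 1 covers any such uplink. Theorems 2 and 3 use an *unbiased uplink*, which means that, under the same conditioning,
$$\bar\epsilon_t=0,\qquad \mathbb E\big[\|\epsilon_t\|^2\,\big|\,\cdot\,\big]\le\frac\omega N\sum_n\|q_{n,t}\|^2. \tag{2}$$
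Matched-filter combining, as in [16], achieves this on the channel of [1].

**Lemma 1 (Unbiased combining).** *Consider $M$ receive antennas and $\mathcal{CN}(0,I_M)$ channels that are independent across devices and rounds. Let the MMSE estimation error variance be $\sigma_e^2<1$, the receiver noise variance $\sigma_z^2$, and the average symbol power at most $P$. If one normalization scalar is shared per round, then (2) is achievable with*
$$\omega=\frac{N(1+\sigma_z^2/P)}{M(1-\sigma_e^2)}.$$

*Proof.* See Appendix A.

## III. Convergence Analysis

### A. Preliminaries and Assumptions

- **A1.** Each $f_i(\cdot,x)$ is $L$-smooth.
- **A2.** $F_{\inf}\le f_i(\theta,s_i)\le F_{\inf}+\Delta F$.
- **A3.** $\|\nabla f_i(\theta,s_i)\|\le G$.
- **A4.** $D_{n,t}^{-1}\sum_{i\in\mathcal D_{n,t}}\|\nabla f_i(\theta,s_i)-\nabla F_{n,t}(\theta)\|^2\le\sigma_B^2$.
- **A5.** $\|\nabla f_i(\theta,s_i+v)-\nabla f_i(\theta,s_i)\|^2\le c_i\|v\|^2$ for all $v$, where $c_i>0$ depends only on the device.
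- **A6.** $\|\mathbb E\nabla f_i(\theta,s_i+v)-\nabla f_i(\theta,s_i)\|\le\kappa\varsigma^2$ for $v\sim\mathcal N(0,\varsigma^2I_p)$ and all $\varsigma\ge\sigma_i$.

The unbiasedness assumption of [1] is A6 with $\kappa=0$. It covers all $\varsigma\ge\sigma_i$, because the sensing power there may be arbitrarily small. Exact unbiasedness is very restrictive, so we keep $\kappa$. If $\nabla f_i$ has bounded second derivatives in $x$, the heat equation gives A6 with $\kappa$ equal to half the supremum norm of its Laplacian in $x$.

**Remark 1.** In [1], A5 is displayed only in mean square over $v$ at a fixed $\theta$. It is justified there by a bounded cross-Jacobian, which implies the pathwise form above. The distinction matters because $\theta_t$ depends on the stored noise. Appendix D shows that the theorem of [1] fails under the mean-square form alone. Theorem 3 needs only the mean-square form.

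Define
$$S_{n,t}=\frac1{D_{n,t}}\sum_{i\in\mathcal D_{n,t}}c_i\,p\,\sigma_i^2,\qquad S_t=\sum_n\alpha_{n,t}S_{n,t},\qquad \bar\sigma_t^2=\frac1{D_t}\sum_{i\in\mathcal D_t}\sigma_i^2 .$$
For bounded schedules, put $S=\max_ic_i\,p\,\sigma^2$. The objective drift is $\delta_t=\mathbb E[F_{t+1}(\theta_{t+1})-F_t(\theta_{t+1})]$. By A2,
$$\sup_\theta|F_{t+1}(\theta)-F_t(\theta)|\le\Delta F\,\overline D_{t+1}/D_{t+1}. \tag{3}$$

With $\Lambda_T=F_0(\theta_0)-F_{\inf}+\sum_{t<T}\delta_t$, the bound in [1, Thm. 1] is at least
$$\frac{4\Lambda_T}{\gamma T}+\frac1T\sum_{t<T}\Big[32S_t+8L^2\gamma^2G^2+\frac{24\sigma_B^2}{\tau B}+\frac{8\mathcal E^u_t}{\gamma^2}\Big]. \tag{4}$$
We have written out the factor $p$ in $\mathbb E\|v_i\|^2=p\sigma_i^2$, which [1] omits.

### B. Decomposition of the Per-Round Update Error

We reveal each noise vector only when its sample is first drawn. Let $\mathcal F_{t,k}$ be generated by all indices drawn before local step $k$ of round $t$, the noises of those samples, and the channel variables of earlier rounds. The iterates $\theta^{(k)}_{n,t}$ are $\mathcal F_{t,k}$-measurable. Given $\mathcal F_{t,k}$, the noises of undrawn samples keep their original independent laws.

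Put $\bar g^{(k)}_{n,t}=\mathbb E[g^{(k)}_{n,t}\mid\mathcal F_{t,k}]$, and let $\operatorname{av}$ denote the average $\tau^{-1}\sum_k\sum_n\alpha_{n,t}$. Then (1) becomes
$$\theta_{t+1}-\theta_t=-\gamma\big(\nabla F_t(\theta_t)+\Gamma^s_t+\Gamma^c_t+\Gamma^0_t\big)+\epsilon_t, \tag{5}$$
where
$$\begin{aligned}
\Gamma^s_t&=\operatorname{av}\big[\bar g^{(k)}_{n,t}-\nabla F_{n,t}(\theta^{(k)}_{n,t})\big],\\
\Gamma^c_t&=\operatorname{av}\big[\nabla F_{n,t}(\theta^{(k)}_{n,t})-\nabla F_{n,t}(\theta_t)\big],\\
\Gamma^0_t&=\operatorname{av}\big[g^{(k)}_{n,t}-\bar g^{(k)}_{n,t}\big].
\end{aligned}$$
These are the sensing bias, the local-step drift, and the zero-mean noise.

### C. Bounding the Bias and Variance

Let $\mathcal U_t$ be the set of samples drawn in rounds $0,\dots,t$. For $i\in\mathcal D_{n,t}$,
$$\pi_{i,t}=\Pr(i\in\mathcal U_t)=1-\prod_{t'=t(i)}^t\big(1-1/D_{n,t'}\big)^{\tau B}.$$
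Define
$$X_t=\frac1{D_t}\sum_{i\in\mathcal U_t}\sqrt{c_i}\,\|v_i\|,\qquad b_t=\mathbb EX_t=\frac1{D_t}\sum_{i\in\mathcal D_t}\pi_{i,t}\sqrt{c_i}\,\mathbb E\|v_i\|. \tag{6}$$
Jensen's inequality gives $b_t\le\sqrt{S_t}$.

**Lemma 2 (Replay bias).** *Under A5 and A6, $\|\Gamma^s_t\|\le X_t+\kappa\bar\sigma_t^2$ and $\operatorname{Var}X_t\le S_t/D_t$.*

**Lemma 3 (Drift and variance).** *Under A1 and A3–A5, $\|\Gamma^c_t\|_{L^2}\le\frac12L\gamma(G+\sqrt{S_t})$ and*
$$\mathbb E\|\Gamma^0_t\|^2\le V_t:=\frac2{\tau B}\sum_n\alpha_{n,t}^2(\sigma_B^2+S_{n,t})+\frac{S_t}{\tau D_t}.$$

*Proof.* See Appendix B for both lemmas.

**Theorem 1.** *Under A1–A6 and $\gamma L\le1/2$, the iteration (1) satisfies*
$$\mathcal R_T\le\frac{2\Lambda_T}{\gamma T}+\frac1T\sum_{t<T}\Big[(b_t+\Upsilon_t)^2+2L\gamma V_t+\frac{2L}\gamma\mathcal E^u_t\Big], \tag{7}$$
*where*
$$\Upsilon_t=\sqrt{S_t/D_t}+\kappa\bar\sigma_t^2+\tfrac12L\gamma\big(G+\sqrt{S_t}\big)+\|\bar\epsilon_t\|_{L^2}/\gamma .$$
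*For $\kappa=0$, the right side of (7) is at most half of (4).*

*Proof.* See Appendix C.

In (7), mini-batch noise and zero-mean channel noise carry an extra factor $L\gamma$ compared with (4). The sensing floor $32S_t$ becomes $b_t^2$. The next theorem shows that this last term cannot be reduced.

### D. The Exact Sensing Floor

**Theorem 2.** *Fix a bounded schedule, the integers $N,\tau,B,p$, and the constants in (2) and A1–A6, with $\kappa=0$. Let $\eta=\eta_0T^{-a}$ with $\eta_0>0$ and $0<a<1$. The iteration (1) has the following properties.*

*(i) Uniformly over all dimensions, losses, and unbiased uplinks,*
$$\mathcal R_T\le\frac1T\sum_{t<T}b_t^2+O\big(T^{a-1}\ln T+T^{-a}+T^{-1/2}\big).$$

*(ii) Suppose $\limsup_tb_t<\min\{G,\sqrt{L\Delta F}\}$. For every $\varepsilon>0$ and all large $T$, there is an instance with an error-free uplink and $d\le C_\varepsilon T$ such that*
$$\mathcal R_T\ge\frac1T\sum_{t<T}b_t^2-\varepsilon .$$

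*(iii) If $d\ln T=o(T)$, then $\mathcal R_T\to0$ uniformly over losses and unbiased uplinks.*

*Proof.* See Appendix D.

The condition in (ii) is natural, since A1–A3 force $\|\nabla F_t\|\le\min\{G,\sqrt{L\Delta F}\}$. Part (iii) is a standard uniform-convergence argument (cf. [17]). It shows that the hard instances must depend on $T$, and that their dimension is optimal up to a logarithm.

Suppose now that $\overline D_{n,t}=\overline D$, $c_i=c$, and $\sigma_i=\sigma$. If $t\to\infty$ and $t(i)/t\to u\in(0,1]$, then $1-\pi_{i,t}\to u^{\tau B/\overline D}$. Integrating over $u$ gives the exact worst-case floor
$$\lim_{t\to\infty}b_t^2=c\,(\mathbb E\|v\|)^2\Big(\frac{\tau B}{\tau B+\overline D}\Big)^2. \tag{8}$$

**Remark 2.** The simulations in [1] use $\tau B=80$ and allow $\overline D=100$. At these values, (8) is below $0.2S$, compared with $32S$ in (4). The design conclusion also changes. At fixed sensing energy per round, the model of [1] has $\sigma^2\propto\overline D$, so the floor in (4) grows linearly in $\overline D$. The exact floor (8) peaks at $\overline D=\tau B$ and decreases beyond it.

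## IV. Problem Formulation and Solution Approach

By (8), the iteration (1) has a worst-case floor of order $\sigma^2$ even when the sensing perturbation is unbiased. We now seek the smallest floor that any algorithm can achieve from the same measurements.

### A. Sample-Splitting OTA-FL

Whenever a sample is drawn, the device splits it into two independent noisy copies. It uses one and stores the other, so the model never depends on noise that remains in storage. Each sample has a counter $k_i$, initially zero. Set
$$\beta_t=(t+1)^{-2/3},\qquad \gamma_t=\frac{(t+1)^{-1/3}}{7L\sqrt{1+\omega}} .$$

**Algorithm 1 (round $t$).**

1. Device $n$ draws one index $i$ uniformly from $\mathcal D_{n,t}$ and generates $z\sim\mathcal N(0,(6/5)^{k_i}\sigma_i^2I_p)$.
2. It forms $\tilde x=x_i+\sqrt5\,z$. It then sets $x_i\leftarrow x_i-z/\sqrt5$ and $k_i\leftarrow k_i+1$.
3. It transmits $q_{n,t}=\nabla f_i(\theta_t,\tilde x)-(1-\beta_t)\nabla f_i(\theta_{t-1},\tilde x)$.
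4. The server sets $\hat g_t=(1-\beta_t)\hat g_{t-1}+\sum_n\alpha_{n,t}q_{n,t}+\epsilon_t$ and $\theta_{t+1}=\theta_t-\gamma_t\hat g_t$.

Since $\beta_0=1$, the values $\theta_{-1}$ and $\hat g_{-1}$ are not needed. Let $k_{i,t}$ be the counter at the start of round $t$, and put $\lambda_k=6(6/5)^k$.

**Lemma 4 (Independent copies).** *The successive copies $\tilde x$ of all samples are mutually independent, and copy $k\ge0$ of sample $i$ has law $\mathcal N(s_i,\lambda_k\sigma_i^2I_p)$. For a bounded schedule,*
$$\frac1{D_{n,t}}\sum_{i\in\mathcal D_{n,t}}\mathbb E\lambda_{k_{i,t}}^2\le121\qquad\text{for all }n,t. \tag{9}$$

**Theorem 3.** *Assume A1–A3, A6, a bounded schedule, and (2). Assume A5 only in mean square, for the noise laws in A6. Let $A=\sup_t(t+1)\overline D_t/D_t$, which lies in $[1,D^{\max}]$ and equals $1$ for constant sensing rates. For every $T\ge1$ and every $d$, Algorithm 1 satisfies*
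$$\mathcal R_T\le\frac{56A\sqrt{1+\omega}\,L\Delta F+24(25A^2+2+2\omega)(G+\sqrt{11S})^2}{T^{2/3}}+242\,\kappa^2\sigma^4. \tag{10}$$

*Proof.* See Appendix E for the lemma and the theorem.

Under the assumptions of [1], $\kappa=0$. With the combiner of Lemma 1, the error then vanishes at any fixed sensing power and uplink SNR. The logarithm that $\sum_t\delta_t$ can contribute to (4) is also absent from (10).

### B. Optimality of the Remaining Floor

**Theorem 4.** *Let $\sigma_i=\sigma$, $0<2\kappa\sigma\le\min_i\sqrt{c_i}$, $\kappa\sigma^2\le\min\{G,\sqrt{L\Delta F/2}\}$, and $p\ge2\log_2(2D_{T-1})$. There is a loss with $d=1$ such that, for every algorithm, some choice of clean signals satisfies A1–A6 and gives*
$$\mathcal R_T\ge\kappa^2\sigma^4/4 .$$
*This holds even if the algorithm is randomized, knows the loss, and sees all $D_{T-1}$ measurements centrally in advance.*

*Proof.* See Appendix F.

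Hence, for bounded schedules and $2\log_2(2D_{T-1})\le p=o(T^{2/3})$, the minimax floor in this noise range is $\Theta(\kappa^2\sigma^4)$.

### C. Computational Complexity

In each round, a device evaluates two sample gradients, generates one Gaussian vector, and sends $d$ analog symbols. It stores the previous model and one counter and noise variance per sample. No additional measurement is taken.

## V. Conclusion

For the OTA-FL scheme of [1] with unbiased sensing perturbations, the worst-case sensing floor is caused by sample reuse and equals the time average of $b_t^2$. Splitting stored samples removes this floor. What remains is a second-order bias of minimax-optimal order. The splitting step requires Gaussian noise of known variance. We do not claim that the exponent $2/3$ or the constants in (10) are optimal.

## Appendix A: Proof of Lemma 1

Put $\varkappa^2=\max_n\|q_{n,t}\|^2/(dP)$. If $\varkappa=0$, the server outputs zero. Otherwise device $n$ sends $q_{n,t}/\varkappa$, which meets the power constraint.

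For one coordinate with payload entries $q_n$, the rescaled received vector is $y=\sum_nh_nq_n+\varkappa z$. The server outputs $\operatorname{Re}(u^Hy)$, where
$$u=\frac{\sum_n\alpha_{n,t}\hat h_n}{M(1-\sigma_e^2)} .$$
Since $\mathbb E\hat h_n^Hh_n=M(1-\sigma_e^2)$, this estimate is unbiased.

Zero-mean jointly circular Gaussian scalars satisfy $\operatorname{Var}(a^*b)=\mathbb E|a|^2\,\mathbb E|b|^2$, and the antennas are independent. Therefore
$$\operatorname{Var}(u^Hy)=\frac{\sum_n\alpha_{n,t}^2}{M(1-\sigma_e^2)}\Big(\sum_nq_n^2+\varkappa^2\sigma_z^2\Big).$$
Sum over the $d$ coordinates and use $\sum_n\alpha_{n,t}^2\le1$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* Condition on $\mathcal F_{t,k}$. In $\bar g^{(k)}_{n,t}-\nabla F_{n,t}(\theta^{(k)}_{n,t})$, a previously drawn sample contributes norm at most $\sqrt{c_i}\|v_i\|/D_{n,t}$, by A5. An undrawn sample contributes at most $\kappa\sigma_i^2/D_{n,t}$, by A6. Every previously drawn sample belongs to $\mathcal U_t$, so averaging gives the first claim.

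The indicators $I_i=\mathbf 1\{i\in\mathcal U_t\}$ are independent of the noises and independent across devices. Within a device their covariances are nonpositive, because one draw misses two given samples with probability $1-2/D\le(1-1/D)^2$. Hence the variables $I_i\sqrt{c_i}\|v_i\|$ also have nonpositive covariances, and
$$\operatorname{Var}X_t\le D_t^{-2}\sum_{i\in\mathcal D_t}c_ip\sigma_i^2=S_t/D_t .$$
∎

*Lemma 3.* The drawn indices are uniform and independent of the noises, so A3 and A5 give
$$\|g^{(k)}_{n,t}\|_{L^2}\le G+\sqrt{S_{n,t}}. \tag{11}$$
Thus $\|\theta^{(k)}_{n,t}-\theta_t\|_{L^2}\le(k-1)\eta(G+\sqrt{S_{n,t}})$. The drift bound follows from A1, Minkowski's inequality, and $\sum_n\alpha_{n,t}\sqrt{S_{n,t}}\le\sqrt{S_t}$.

For the variance, fix $(n,k)$. Let $\tilde g$ be the full noisy gradient over $\mathcal D_{n,t}$ at $\theta^{(k)}_{n,t}$. The differences $g-\tilde g$ and $\tilde g-\bar g$ are orthogonal in $L^2$. Conditioning on $\mathcal F_{t,k}$ and all noises, and using A4 and A5, gives
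$$\mathbb E\|g-\tilde g\|^2\le2(\sigma_B^2+S_{n,t})/B .$$
Given $\mathcal F_{t,k}$, the vector $\tilde g-\bar g$ is a sum of independent centered terms, one for each undrawn sample. Hence $\mathbb E\|\tilde g-\bar g\|^2\le S_{n,t}/D_{n,t}$.

The vectors $g^{(k)}_{n,t}-\bar g^{(k)}_{n,t}$ are martingale differences in $k$ and conditionally independent in $n$. Summing their second moments with weights $\alpha_{n,t}^2/\tau^2$ gives $V_t$. ∎

## Appendix C: Proof of Theorem 1

Put
$$u=\nabla F_t(\theta_t),\qquad r=\Gamma^s_t+\Gamma^c_t-\bar\epsilon_t/\gamma,\qquad \zeta=\Gamma^0_t-(\epsilon_t-\bar\epsilon_t)/\gamma .$$
By (5), the step is $-\gamma(u+r+\zeta)$, and $\mathbb E\langle u,\zeta\rangle=0$. Smoothness gives
$$\mathbb E[F_t(\theta_{t+1})-F_t(\theta_t)]\le-\gamma\mathbb E\langle u,u+r\rangle+L\gamma^2\mathbb E\|u+r\|^2+L\gamma^2\mathbb E\|\zeta\|^2 .$$
Using $2\langle u,u+r\rangle=\|u\|^2+\|u+r\|^2-\|r\|^2$ and $L\gamma\le1/2$, we obtain
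$$\mathbb E\|u\|^2\le\frac2\gamma\mathbb E[F_t(\theta_t)-F_t(\theta_{t+1})]+\mathbb E\|r\|^2+2L\gamma\,\mathbb E\|\zeta\|^2. \tag{12}$$

Lemmas 2 and 3 give $\|r\|_{L^2}\le b_t+\Upsilon_t$. The two parts of $\zeta$ are orthogonal, so $\mathbb E\|\zeta\|^2\le V_t+\mathcal E^u_t/\gamma^2$. The expected loss differences in (12) sum to at most $\Lambda_T$. This proves (7).

For $\kappa=0$,
$$b_t+\Upsilon_t\le\tfrac94\sqrt{S_t}+\tfrac12L\gamma G+\sqrt{\mathcal E^u_t}/\gamma,\qquad V_t\le\frac{2\sigma_B^2}{\tau B}+3S_t .$$
Since $(x+y+z)^2\le2x^2+6y^2+3z^2$, the bracket in (7) is at most
$$14S_t+2L^2\gamma^2G^2+\frac{2\sigma_B^2}{\tau B}+\frac{4\mathcal E^u_t}{\gamma^2}.$$
This is at most half of the bracket in (4). ∎

## Appendix D: Proof of Theorem 2

### Part (i)

By (2) and (11), $\mathcal E^u_t\le\omega\gamma^2(G+\sqrt S)^2$. Since $D_t\ge N(t+1)$, we have $\Upsilon_t=O((t+1)^{-1/2}+\gamma)$, and (3) gives $\Lambda_T=O(\ln T)$. Substitute these bounds into (7).

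### Part (ii)

The model will record the noise directions of drawn samples in a low-amplitude memory. At $J-1$ prescribed times, this memory is converted into a codeword, which a nearly flat potential amplifies. A redrawn sample then reads its own noise direction from the codewords and pushes one coordinate $w$ uphill.

**Step 1: Parameters.** Fix $\nu\in(0,1/4)$ and an integer $J\ge2$. Choose
$$\limsup_tb_t<g_1<g<\min\{G,\sqrt{L\Delta F}\},\qquad L'\in(g^2/\Delta F,\,L).$$
Let $\chi$ be the projection of $\mathbb R^p$ onto a centered ball of radius $R$. Take $R$ so large that $\mathbb E\|\chi(v_i)\|\ge(1-\nu)\mathbb E\|v_i\|$ for all $i$. Two further constants $K\ge2g/L'$ and $\ell$ are chosen in Step 3. Put
$$H=\lfloor T/J\rfloor,\qquad t_j=jH,\qquad \lambda=T^{-(1-a)/2},\qquad T_0=\lceil T^{(3+a)/4}\rceil .$$

Let $\mathsf n_1,\dots,\mathsf n_Q$ be a $\nu$-net of the unit sphere in $\mathbb R^p$. The *pattern* of $x$ is $(\operatorname{sign}\langle\mathsf n_m,x\rangle)_{m\le Q}$. Two unit vectors with the same pattern are within distance $2\nu$, since otherwise a net point near their normalized difference separates them.

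For $\rho\in\{-1,0,1\}^Q$, let $\hat v(\rho)$ be a unit vector with pattern $\rho$, or $0$ if none exists. In particular, $\hat v(0)=0$. Write $\hat v_i$ for its value at the pattern of $v_i$. Then
$$\langle\hat v_i,\chi(v_i)\rangle\ge(1-2\nu^2)\|\chi(v_i)\|\ge(1-\nu)\|\chi(v_i)\|. \tag{13}$$

Let $\Omega=\{-1,0,1\}^{QD_{T-1}}$. An element $\rho\in\Omega$ has one block $\rho_i$ for each sample. Choose unit vectors $e_\rho\in\mathbb R^{d'}$, $\rho\in\Omega$, at pairwise distance at least $1$. Normalized random sign vectors and Hoeffding's inequality show that $d'=\lceil16\ln|\Omega|\rceil=O(T)$ suffices.

**Step 2: The losses.** Fix a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define
$$\bar\psi(x)=1-\psi(\|x\|),\qquad \phi(x)=\int_0^x\bar\psi(s)\,ds,\qquad \operatorname{sg}(x)=\psi(x)-\psi(-x).$$
The bump $\bar\psi$ is used in any dimension, and its first two derivatives have dimension-free bounds. The function $\phi$ is odd and nondecreasing. It equals the identity on $[-1/2,1/2]$ and satisfies $|\phi(x)|\le\min\{1,|x|\}$. We apply $\operatorname{sg}$ coordinatewise.

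The model is $\theta=(w,z,u,y_1,\dots,y_{J-1})$, with $w,z\in\mathbb R$, $u\in\mathbb R^{QD_{T-1}}$, and $y_j\in\mathbb R^{d'}$. Thus $d=O(T)$. Set $\theta_0=0$ and $s_i=0$. Define
$$\begin{aligned}
\Phi(u)&=\sum_{\rho\in\Omega}\bar\psi\big(2(\operatorname{sg}(T^5u)-\rho)\big)\,e_\rho,\\
U_i(y)&=\sum_{j<J}\sum_{\rho\in\Omega}\psi(2\|y_j\|/\ell)\,\bar\psi\big(2(y_j/\|y_j\|-e_\rho)\big)\,\hat v(\rho_i),\\
P_i(y)&=\psi(\|U_i(y)\|)\,U_i(y)/\|U_i(y)\| .
\end{aligned}$$
Terms with a zero denominator are set to zero. They vanish near such points, so all three maps are smooth. In each sum over $\rho$, at most one term is nonzero.

Let $W$ be even, with $W(0)=0$ and $W'(w)=\max\{0,\min\{L'w,\,2g-L'w\}\}$ for $w\ge0$. The losses are
$$\begin{aligned}
F(\theta)={}&W(w)-T^{-2}\phi(z)-\lambda\sum_{j<J}\int_0^{\|y_j\|}s\,\bar\psi(s/\ell)\,ds\\
&-T^{-11}\sum_{j<J}\bar\psi(T^2z/\eta-\tau t_j)\,\bar\psi(y_j)\,\langle y_j,\Phi(u)\rangle,\\[4pt]
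f_i(\theta,x)={}&F(\theta)-T^{-2}\sum_{m\le Q}\phi(u_{i,m})\,\phi(\langle\mathsf n_m,x\rangle)\\
&-(1-\nu)\sqrt{c_i}\,K\phi(w/K)\,\langle P_i(y),\chi(x)\rangle .
\end{aligned}$$
We call the last three terms of $F$ the *clock*, *amplifier*, and *seed*. The two extra terms of $f_i$ are the *write* and *read* terms.

**Step 3: The assumptions hold.** Every clean loss equals $F$, so $F_t=F$ and A4 holds. The difference $f_i-F$ is odd in $x$, so A6 holds with $\kappa=0$ at every variance.

The function $W$ is $L'$-smooth and $g$-Lipschitz, and its range has length $g^2/L'<\Delta F$. The values, gradients, and Hessians of the clock, amplifier, and write terms are uniformly $o(1)$. The same holds for the seed, because its factors are bounded, with first derivatives $O(T^5)$ and second derivatives $O(T^{10})$. Thus A2 and A3 hold for large $T$.

We have $\|P_i\|\le1$, and the first two derivatives of $P_i$ are $O(J/\ell)$ and $O(J^2/\ell^2)$. The Hessian of the read term is therefore at most
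$$\sqrt{c_i}\,R\cdot O(1/K+J/\ell+KJ^2/\ell^2).$$
Moreover,
$$\|\nabla f_i(\theta,x)-\nabla F(\theta)\|\le\Big[T^{-2}\sqrt Q+(1-\nu)\sqrt{c_i}\big(1+O(KJ/\ell)\big)\Big]\|x\| .$$
Choosing first $K$, then $\ell$, and then $T$ large gives A1 and A5.

**Step 4: Clock and memory.** After $k$ local steps in total, $z=k\eta T^{-2}\le1/2$ on every device. Indeed, the argument of each seed gate is then an integer, where $\bar\psi'$ vanishes. Seed $j$ therefore acts only in the first local step of round $t_j$.

Until that step, $y_j=0$. Hence the seed does not move $u$, and it sets $y_j=\eta T^{-11}\Phi(u)$ on all devices.

Only the write term changes $u$, and $|u_{i,m}|\le\tau\eta/T\le1/2$ throughout. Each draw of sample $i$ at device $n$ thus adds
$$\alpha_{n,t}\,\eta\,\phi(\langle\mathsf n_m,v_i\rangle)/(BT^2)$$
to the server's $u_{i,m}$. Here $\alpha_{n,t}\ge1/(ND^{\max})$.

Let $\mathcal G$ be the event that $|\langle\mathsf n_m,v_i\rangle|\ge T^{-2}$ for all $m$ and all $i\in\mathcal D_{T-1}$. It depends only on the noises and has probability $1-O(1/T)$. On $\mathcal G$, for large $T$, every drawn sample has $|u_{i,m}|\ge T^{-5}$ at the server, with the sign of $\langle\mathsf n_m,v_i\rangle$. Undrawn samples have $u_{i,m}=0$.

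At the start of round $t_j$ we therefore have $\Phi(u)=e_{\rho^{(j)}}$. Block $i$ of $\rho^{(j)}$ is the pattern of $v_i$ if $i\in\mathcal U_{t_j-1}$, and zero otherwise.

**Step 5: Amplification.** On $\mathcal G$, we claim that all local and global iterates have $w\ge0$, and that each seeded $y_j$ is a positive multiple of $e_{\rho^{(j)}}$. In a neighborhood of any such point,
$$P_i(y)=\psi\Big(\sum_{j:\,i\in\mathcal U_{t_j-1}}\psi(2\|y_j\|/\ell)\Big)\,\hat v_i, \tag{14}$$
where unseeded $y_j$ contribute zero. By (13), the quantity
$$\xi_i=(1-\nu)\sqrt{c_i}\,\langle P_i(y),\chi(v_i)\rangle$$
is nonnegative. A local step maps $w$ to $w-\eta W'(w)+\eta\phi'(w/K)\bar\xi$, where $\bar\xi$ is the mini-batch mean of $\xi_i$. This is nonnegative, because $W'(w)\le L'w$ and $\eta L'\le1$.

By (14) and $w\ge0$, the read term is locally a nonincreasing function of each $\|y_j\|$. It can therefore only move $y_j$ outward along its ray. The same is true of the amplifier. Server averaging preserves both properties, which proves the claim by induction.

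No local step decreases $\|y_j\|$, and a step taken at $\|y_j\|\le\ell/2$ multiplies it by at least $1+\eta\lambda$. The server's $\|y_j\|$ thus grows by at least this factor per round until it reaches $\ell/2$. Since $\eta\lambda T_0\ge\eta_0T^{(1-a)/4}\gg\ln T$, all iterates from round $t_j+T_0$ onward have $\|y_j\|\ge\ell/2$. From then on, $P_i=\hat v_i$ for every $i\in\mathcal U_{t_j-1}$.

**Step 6: The coordinate $w$.** Put $\mu=1-(1-\eta L')^\tau=\Theta(\eta)$, and define
$$Z_t=\frac{\eta L'}\mu\sum_{k=1}^\tau(1-\eta L')^{\tau-k}\sum_n\alpha_{n,t}\bar\xi^{(k)}_{n,t},\qquad \tilde w_t=\sum_{t'<t}\mu(1-\mu)^{t-1-t'}Z_{t'} .$$
The variable $Z_t$ is uniformly bounded, and its weights are deterministic and sum to one. As long as all local values of $w$ lie in $[0,g/L']$, we have $W'(w)=L'w$ and $\phi'(w/K)=1$. In that case $L'w_t=\tilde w_t$.

Let $\bar Z_t$ be the mean of $Z_t$ given all noises and the draws of earlier rounds. Put $Y_j=\sum_{i\in\mathcal U_{t_j-1}}\sqrt{c_i}\|\chi(v_i)\|$. On $\mathcal G$, a draw in round $t$ has $\xi_i=0$ unless $i\in\mathcal U_{t_j-1}$ for the last seeding time $t_j\le t$. Each draw is uniform, so (13), (14), and Step 5 give
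$$0\le\bar Z_t\le\max_{j<J}X_{t_j-1},\qquad \bar Z_t\ge(1-\nu)^2\,Y_j/D_t\quad\text{for }t\ge t_j+T_0. \tag{15}$$

By Lemma 2 and Chebyshev's inequality, $\max_{j<J}X_{t_j-1}\le g_1$ with probability $1-o(1)$. The squared weights in $\tilde w_t$ sum to at most $\mu$. By the Azuma–Hoeffding inequality and a union bound, replacing $Z$ by $\bar Z$ changes every $\tilde w_t$, $t\le T$, by at most $T^{-a/4}$, again with probability $1-o(1)$.

On these events and $\mathcal G$, we have $\tilde w_t\le g_1+o(1)$. Within a round, $w$ moves by $O(\eta)$. Since $g_1<g$, induction on $t$ shows that $w$ never leaves $[0,g/L']$.

Now use $\mu T_0\to\infty$ and the monotonicity of $D_t$. For $t_j+2T_0\le t<t_{j+1}$, (15) gives
$$\|\nabla F(\theta_t)\|\ge W'(w_t)=\tilde w_t\ge(1-\nu)^2\,Y_j/D_t-o(1).$$

**Step 7: Averaging.** The ratio $Y_j/D_t$ is uniformly bounded, and $\mathbb EY_j\ge(1-\nu)D_{t_j-1}b_{t_j-1}$. At most $N\tau BH$ draws occur in rounds $t_j,\dots,t$, so
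$$D_tb_t-D_{t_j-1}b_{t_j-1}\le\sqrt S\,N\tau BH .$$
Also $D_t\ge NjH$. Hence, uniformly over the rounds considered in Step 6,
$$\mathbb E\|\nabla F(\theta_t)\|\ge(1-\nu)^3b_t-\sqrt S\,\tau B/j-o(1).$$
Jensen's inequality and $b_t\le\sqrt S$ then give
$$\mathbb E\|\nabla F(\theta_t)\|^2\ge(1-\nu)^6b_t^2-2S\tau B/j-o(1).$$
The omitted rounds form a fraction $1/J+o(1)$ of the total. Therefore
$$\mathcal R_T\ge\frac{(1-\nu)^6}T\sum_{t<T}b_t^2-\frac{S\big(1+2\tau B(1+\ln J)\big)}J-o(1).$$
Taking $\nu$ small and $J$ large proves (ii).

### Part (iii)

Enlarge $\mathcal F_{t,k}$ to include all sensing noises. Lemma 3 and (12) remain valid. Now $\Gamma^s_t=\operatorname{av}[r_{n,t}(\theta^{(k)}_{n,t})]$, where
$$r_{n,t}(\theta)=\frac1{D_{n,t}}\sum_{i\in\mathcal D_{n,t}}\big(\nabla f_i(\theta,x_i)-\nabla f_i(\theta,s_i)\big).$$
This function is $2L$-Lipschitz. At a fixed $\theta$, the projections of its summands on a unit vector are independent, centered, and dominated by $\sqrt{c_i}\|v_i\|$. They are therefore sub-Gaussian with parameter $O(\sqrt S)$.

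Take a $1/T$-net of the ball of radius $T^2$ around $\theta_0$, and a $1/2$-net of the unit sphere. These have at most $(3T^3)^d$ and $5^d$ points. A union bound gives
$$\mathbb E\sup_{\|\theta-\theta_0\|\le T^2}\|r_{n,t}(\theta)\|^2=O\Big(\frac{d\ln T}{t+1}+T^{-2}\Big).$$

By (2) and (11), each iterate is at $L^2$-distance $O(T)$ from $\theta_0$. It lies outside the ball with probability $O(T^{-2})$. By A5 and the Cauchy–Schwarz inequality, this event contributes $O(1/T)$. Thus
$$\mathbb E\|\Gamma^s_t\|^2\le\min\Big\{S,\ O\Big(\frac{d\ln T}{t+1}+\frac1T\Big)\Big\}.$$
The time average of this bound vanishes when $d\ln T=o(T)$. The other terms in (12) vanish as in part (i). ∎

### The claim in Remark 1

Take $p\ge2$ and the constant schedule used in (8). Fix any $R>0$, and let $\min\{G,\sqrt{L\Delta F}\}>\sqrt cR$. In part (ii), replace $\hat v(\rho)$ by $(\mathbf 1_\rho-\mathbf 1_{-\rho})/\sqrt2$, where the $\mathbf 1_\rho$ are orthonormal vectors indexed by patterns. Replace $\chi(x)$ by $R\,\hat v(\text{pattern of }x)$, which is odd.

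For any fixed vector $P$ with $\|P\|\le1$,
$$\mathbb E\langle P,\chi(v)\rangle^2\le2R^2\max_\rho\Pr(v\text{ has pattern }\rho).$$
The right side tends to zero with $\nu$. The mean-square form of A5 therefore holds for small $\nu$ and large $\ell$ and $T$. The other assumptions hold as before.

On the other hand, $\langle\hat v_i,\chi(v_i)\rangle=R$. Steps 4–7 apply with $R$ in place of $\|v_i\|$ and give the floor $cR^2(\tau B/(\tau B+\overline D))^2$. For large $R$ this exceeds $32S$, which is the limit of the bound of [1] on this instance.

## Appendix E: Proofs of Lemma 4 and Theorem 3

*Lemma 4.* Generate all splitting noises in advance, independently of the index draws. Suppose that after $k$ splits the stored vector has law $\mathcal N(s_i,(6/5)^k\sigma_i^2I)$ and is independent of the earlier copies. Then $x_i+\sqrt5z$ and $x_i-z/\sqrt5$ are jointly Gaussian and uncorrelated. Their variances are $6$ and $6/5$ times that of $x_i$, and the pair is independent of the earlier copies. Induction proves the first claim.

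Let $i$ be the $m$th sample of device $n$. The counter $k_{i,t}$ is a sum of independent Bernoulli variables with means $1/D_{n,t'}$, for $t(i)\le t'<t$. These $D_{n,t'}$ are distinct integers in $[m,D_{n,t}]$, so the means sum to at most $1+\ln(D_{n,t}/m)$. Since $(6/5)^2-1<1/2$,
$$\mathbb E\lambda_{k_{i,t}}^2\le36\sqrt{eD_{n,t}/m}.$$
The average over $m$ is at most $72\sqrt e<121$. ∎

*Theorem 3.* Put $\overline G=G+\sqrt{11S}$. Let $h_{i,k}(\theta)$ be the expected gradient on copy $k$ of sample $i$. By A6 and the mean-square form of A5,
$$\sup_\theta\|h_{i,k}(\theta)-\nabla f_i(\theta,s_i)\|\le\min\{\kappa\sigma^2\lambda_k,\ \sqrt{S\lambda_k}\}. \tag{16}$$
Define $h_t=D_t^{-1}\sum_{i\in\mathcal D_t}h_{i,k_{i,t}}$. By (9), (16), and Jensen's inequality,
$$\|h_t(\theta_t)-\nabla F_t(\theta_t)\|_{L^2}\le11\kappa\sigma^2. \tag{17}$$

For $t\ge1$,
$$D_t(h_t-h_{t-1})=\sum_{i\in\mathcal D_t\setminus\mathcal D_{t-1}}(h_{i,0}-h_{t-1})+\sum_{i\text{ drawn in round }t-1}\big(h_{i,k_{i,t-1}+1}-h_{i,k_{i,t-1}}\big).$$
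Measure each summand by the $L^2$ norm of its supremum over $\theta$. By (9) and (16), a summand of the first kind has size at most $2\overline G$. Each drawn index is uniform and independent of the earlier counters, so a summand of the second kind has size at most $(1+\sqrt{6/5})\sqrt{11S}\le3\overline G$. Since $N\le\overline D_t$,
$$\big\|(h_t-h_{t-1})(\theta_{t-1})\big\|_{L^2}\le\frac{5A\overline G}{t+1}. \tag{18}$$

Condition on the indices, used copies, and channel variables of all rounds before $t$. By Lemma 4, the copies used in round $t$ are fresh. Hence $\sum_n\alpha_{n,t}q_{n,t}$ has conditional mean $h_t(\theta_t)-(1-\beta_t)h_t(\theta_{t-1})$. The error $e_t=\hat g_t-h_t(\theta_t)$ therefore satisfies
$$e_t=(1-\beta_t)\big(e_{t-1}+(h_{t-1}-h_t)(\theta_{t-1})\big)+\zeta_t .$$
By (2), $\zeta_t$ is conditionally centered and $\mathbb E\|\zeta_t\|^2\le(1+\omega)\max_n\mathbb E\|q_{n,t}\|^2$.

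Write $E_t=\mathbb E\|e_t\|^2$ and $M_t=\mathbb E\|\hat g_t\|^2$. The payload equals $\beta_t\nabla f_i(\theta_t,\tilde x)$ plus $(1-\beta_t)$ times a gradient difference on the same copy. By A1, A3, mean-square A5, and (9),
$$\mathbb E\|q_{n,t}\|^2\le2\beta_t^2\overline G^2+2L^2\gamma_{t-1}^2M_{t-1}.$$

Put $C=(25A^2+2+2\omega)\overline G^2$, so that $E_0\le C$. The inequality $(1-\beta)^2\|x+y\|^2\le(1-\beta)\|x\|^2+\|y\|^2/\beta$ and (18) give
$$E_t\le(1-\beta_t)E_{t-1}+C\beta_t^2+2(1+\omega)L^2\gamma_{t-1}^2M_{t-1}.$$
Divide by $\beta_t$. For $t\ge1$ we have $\beta_t^{-1}-1\le\beta_{t-1}^{-1}-1/3$ and $\gamma_{t-1}^2/\beta_t\le2\gamma_0^2$. Summing over $t=1,\dots,T$ yields
$$\sum_{t<T}E_t\le12CT^{1/3}+\frac{12}{49}\sum_{t<T}M_t. \tag{19}$$

Smoothness, $L\gamma_t\le1/2$, and (17) give
$$\mathbb E\|\nabla F_t(\theta_t)\|^2+\tfrac12M_t\le\frac2{\gamma_t}\mathbb E[F_t(\theta_t)-F_t(\theta_{t+1})]+2E_t+242\kappa^2\sigma^4. \tag{20}$$
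Since $1/\gamma_t$ increases, summation by parts with A2 and (3) gives
$$\sum_{t<T}\frac{F_t(\theta_t)-F_t(\theta_{t+1})}{\gamma_t}\le\frac{\Delta F}{\gamma_{T-1}}+\sum_{t<T}\frac{A\,\Delta F}{\gamma_t(t+1)}\le\frac{4A\,\Delta F\,T^{1/3}}{\gamma_0}.$$
Sum (20) and insert (19). The terms in $M_t$ are absorbed because $24/49<1/2$. Dividing by $T$ proves (10). ∎

## Appendix F: Proof of Theorem 4

We use Le Cam's method with two priors. Put $g=\kappa\sigma^2$ and $\Pi(x)=\prod_{m\le p}\sin(\pi x_m/(2\sigma))$. Every sample has the loss
$$f(\theta,x)=\frac{g^2}{2L}\Big[(1+\Pi(x))\sin\frac{L\theta}g+(1-\Pi(x))\cos\frac{L\theta}g\Big].$$
This loss is $L$-smooth and $g$-Lipschitz in $\theta$, and its range has length at most $2g^2/L$. Thus A1–A3 hold.

Changing $x$ changes $\partial_\theta f$ by at most $g/\sqrt2$ times the change in $\Pi$. The function $\Pi$ is $\pi/(2\sigma)$-Lipschitz, because $\sum_m\cos^2a_m\prod_{m'\ne m}\sin^2a_{m'}\le1$ for any angles $a_m$. This gives A5. Gaussian smoothing multiplies $\Pi$ by a factor in $(0,1)$, so the gradient bias is at most $g/\sqrt2$ at every variance. This gives A6.

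Under hypothesis $\pm$, draw the clean signals independently and uniformly from
$$\{s\in\{-\sigma,\sigma\}^p:\ \Pi(s)=\pm1\}.$$
All clean losses then coincide, so A4 holds. Their squared derivative is $g^2\cos^2(L\theta/g)$ under $+$ and $g^2\sin^2(L\theta/g)$ under $-$.

Let $\varphi_\pm$ be the densities of $\mathcal N(\pm\sigma,\sigma^2)$. The two densities of one measurement differ by
$$2\prod_{m\le p}\frac{\varphi_+(x_m)-\varphi_-(x_m)}2 .$$
Their total variation distance is therefore $\Pr(|Z|\le1)^p\le2^{-p/2}$, where $Z\sim\mathcal N(0,1)$. For all measurements together, it is at most $D_{T-1}2^{-p/2}\le1/2$.

Consequently, for every algorithm and every $t<T$,
$$\mathbb E_+\cos^2(L\theta_t/g)+\mathbb E_-\sin^2(L\theta_t/g)\ge\tfrac12 .$$
Averaging over $t$ and the two hypotheses, the mean of $\mathcal R_T$ is at least $g^2/4$. Some realization of the clean signals attains at least this value. ∎
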